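# A Sharp Flux Bound on the Rank of Semidefinite Relaxations of Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract—** The semidefinite relaxation of optimal power flow (OPF) has a rank-one solution on a tree network when loads may be over-satisfied. In this paper we bound the rank on arbitrary single-phase networks by the phase that the dual matrix accumulates around loops. The basic result is a quantitative Perron–Frobenius theorem. If the graph of a Hermitian matrix is connected and its largest eigenvalue has multiplicity $r\ge2$, then the absolute arguments of its entries above the diagonal sum to at least $r\pi/2$. For OPF this bounds the rank in terms of nodal prices, provided an optimal dual matrix has a connected graph. Under load over-satisfaction it also bounds the rank in terms of impedance angles alone. The constant $\pi/2$ is optimal for every $r\ge 2$, even for OPF. When the only constraints are voltage limits, a factorization of asymptotically the same rank has no spurious local minima.

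## I. Motivation

The OPF problem asks for the cheapest operating point of a power network that respects Kirchhoff's laws and the limits on powers and voltages. It is a non-convex quadratically constrained quadratic program (QCQP). Its semidefinite relaxation [1], [2] solves it whenever the relaxation has an optimal solution of rank one.

Bose, Gayme, Low and Chandy [3] proved that this is so on trees with load over-satisfaction. Their argument rests on a minimum rank lemma: a positive semidefinite matrix whose graph is a tree has nullity at most one. They asked which properties of general circuits account for the success of the relaxation. Other rank-one conditions combine the graph with the signs or phases of the data [4]–[8]. They cover resistive networks of any topology [2] and some networks with short loops [9]; see [10] for a survey.

When such conditions fail, the standard rank bounds are of two kinds. The rank can be taken to be at most the square root of the number of constraints [11], [12], or at most the treewidth plus one [9], [13], [14]. Neither bound uses the electrical data. Both can be large on a resistive network, where the true rank is one.

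We give a bound that uses these data. The dual matrix assigns a phase to each line, and the sum of the phases around a loop is its *flux*. We show that a rank $r\ge2$ cannot be forced by less than $r\pi/2$ of flux, measured by a fractional covering of the loops. The result holds for every network size, treewidth and choice of entry magnitudes. It contains the tree lemma and the simplicity of the Perron eigenvalue of a symmetric matrix. To our knowledge, no bound depending only on the total phase was previously known for general graphs.

The proof uses the radial isotropic position of Barthe [15] and Forster [16]. Recovering angles from a condition on loops is familiar from [17]. Our total phase is a variant of the frustration index of [18], and links between flux and ground state multiplicity are classical for planar magnetic operators [19], [20].

Section II states the problem and defines flux. Section III proves the matrix theorem (III-A), applies it to OPF (III-B and III-C), shows that it is sharp (III-D) and extends it to local search (III-E). Section IV concludes.

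## II. Problem formulation

Let $\mathcal G$ be a connected network on the buses $[n]$. Line $\{i,j\}$ has admittance $y_{ij}=g_{ij}-\mathbf i b_{ij}=|y_{ij}|e^{-\mathbf i\theta_{ij}}$ with $g_{ij},b_{ij}>0$, so $\theta_{ij}\in(0,\pi/2)$ is its impedance angle. Bus $k$ has shunt admittance $y_{kk}$. With $W=VV^*$, the injections are linear in $W$:

$$P_k+\mathbf iQ_k=\bar y_{kk}W_{kk}+\sum_{j\sim k}\bar y_{kj}(W_{kk}-W_{kj}).\tag{1}$$

**Relaxed problem (RP):**

$$\begin{aligned}\underset{W\succeq0}{\text{minimize}}\quad&\sum_k(c_kP_k+c'_kW_{kk})\\ \text{subject to}\quad&\underline P_k\le P_k\le\overline P_k,\quad \underline Q_k\le Q_k\le\overline Q_k,\quad \underline W_k\le W_{kk}\le\overline W_k,\quad k\in[n].\end{aligned}$$

Here $c_k\ge0$, $c'_k\in\mathbb R$ and $0<\underline W_k\le\overline W_k<\infty$. The power limits may be infinite. OPF is RP with the added constraint $\operatorname{rank}W=1$, and [3] treats $c=0$, $c'=1$. Load can be *over-satisfied* at bus $k$ if $\underline P_k=\underline Q_k=-\infty$.

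Up to a constant, the Lagrangian is $\operatorname{tr}(AW)=\sum_k(\lambda_kP_k+\mu_kQ_k+\gamma_kW_{kk})$. The *prices* $\lambda_k,\mu_k,\gamma_k$ collect the costs and the multipliers. The Hermitian *dual matrix* $A$ vanishes at distinct non-adjacent buses, and on each line

$$-2A_{ij}=g_{ij}(\lambda_i+\lambda_j)+b_{ij}(\mu_i+\mu_j)+\mathbf i\big[g_{ij}(\mu_i-\mu_j)-b_{ij}(\lambda_i-\lambda_j)\big].\tag{2}$$

The dual problem (DP) imposes $A\succeq0$. It is strictly feasible, because the multipliers of the upper voltage limits can be made large. Hence DP and RP have the same value whenever RP is feasible.

Now let $A$ be any Hermitian matrix. Its graph $\mathcal G(A)$ joins $i\ne j$ when $A_{ij}\ne0$, and we again speak of buses and lines. On each line write

$$A_{ij}=-w_{ij}e^{\mathbf ia_{ij}},\qquad w_{ij}>0,\quad a_{ji}=-a_{ij}\in\mathbb R.$$

The phases are determined only modulo $2\pi$, and our results hold for every choice. We use the following terms.

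- A *loop* $C$ is a directed cycle through at least three distinct buses. Its *flux* $a(C)$ is the sum of $a_{ij}$ along it. The loop is *critical* if $a(C)\ge\pi$.
- A *bus cover* is a nonnegative weighting $\beta$ of the buses with $\beta(C)\ge a(C)$ for every critical loop. Here and below, the weight of a set or loop is the sum over its elements. The least total weight of a bus cover is $\tau_B(a)$.
- *Line covers* and $\tau_L(a)$ are defined in the same way with weights on the lines.
- The *total phase* is $\sigma(a)=\sum_{\{i,j\}}|a_{ij}|$, summed over the lines.

Giving half of each line's weight to each of its ends turns a line cover into a bus cover. Therefore

$$\tau_B(a)\le\tau_L(a)\le\sigma(a).$$

## III. Conditions for low rank

We proceed in three steps.

1) Represent the null space of $A$ by one vector per bus, and change coordinates so that the covering weight is not concentrated near any direction.
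2) Show that every loop is then at least as long, on the unit sphere, as its flux.
3) Replace the vectors by scalars. This lowers the quadratic form unless adjacent vectors are parallel, so $A\succeq0$ limits the dimension.

### A. Condition for general network

**Theorem 3.1:** Let $A\succeq0$ be Hermitian with $\mathcal G(A)$ connected.

(a) $\dim\ker A\le\max\{1,\ 2\tau_L(a)/\pi\}$.

(b) Suppose $W\succeq0$ and $AW=0$. Then some $W'\succeq0$ agrees with $W$ on the diagonal and on the lines of $\mathcal G(A)$, and satisfies $\operatorname{rank}W'\le\max\{1,\ 2\tau_B(a)/\pi\}$.

The eigenvalue statement in the abstract follows from (a) with $A=\lambda_{\max}(H)I-H$.

Write $\langle x,y\rangle=y^*x$. For a family of vectors $\xi=(\xi_i)$ define

$$q(\xi)=\sum_{i,j}A_{ij}\langle\xi_j,\xi_i\rangle=\sum_iA_{ii}|\xi_i|^2-2\sum_{\{i,j\}}w_{ij}\operatorname{Re}\langle e^{\mathbf ia_{ij}}\xi_j,\xi_i\rangle.$$

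For scalars this is $\xi^*A\xi$. We need four lemmas. The first is a one-sided form of the Barthe–Forster scaling.

**Lemma 3.2:** Let $u_1,\dots,u_n\in\mathbb C^\rho$ have masses $m_i\ge0$ with total $M$. For a subspace $F$ put $m(F)=\sum_{i:u_i\in F}m_i$. Choose $F$ to maximize $m(F)-\dim F$, and among the maximizers to have the largest dimension. Let $N=\{i:u_i\notin F\}$.

Then there is a matrix $0\preceq T\preceq I$ with kernel $F$ such that the unit vectors $v_i=Tu_i/|Tu_i|$, $i\in N$, satisfy

$$\sum_{i\in N}m_iv_iv_i^*\preceq I.\tag{3}$$

Moreover $\dim F\le m(F)$, and at least $\rho-M$ eigenvalues of $T$ equal one.

*Proof:* Comparison with the zero subspace gives $\dim F\le m(F)$. If $F=\mathbb C^\rho$, take $T=0$. Otherwise replace each $u_i$, $i\in N$, by its projection onto $F^\perp$, and discard the other vectors. By the choice of $F$, every nonzero subspace of $F^\perp$ now has mass strictly less than its dimension. On $F^\perp$ consider

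$$f(X)=\log\det X-\sum_{i\in N}m_i\log\langle Xu_i,u_i\rangle,\qquad 0\prec X\preceq I.$$

We first show that $f$ attains its supremum. Take a maximizing sequence, and write the eigenvalues of its terms as $e^{-t_1},\dots,e^{-t_k}$ with $0=t_0\le t_1\le\dots\le t_k$. After passing to a subsequence, the eigenvectors converge to an orthonormal basis $e_1,\dots,e_k$.

Let $F_l=\operatorname{span}(e_l,\dots,e_k)$, and let $l(i)$ be the largest $l$ with $u_i\in F_l$. Then $\langle u_i,e_{l(i)}\rangle\ne0$, so eventually $\langle Xu_i,u_i\rangle\ge ce^{-t_{l(i)}}$ for a constant $c>0$. Thus

$$f(X)\le\sum_{l=1}^k(t_l-t_{l-1})\big(m(F_l)-\dim F_l\big)+O(1).$$

Every factor $m(F_l)-\dim F_l$ is negative. So $t_k$ stays bounded, and a maximizer $X$ exists.

At $X$, the gradient $\Lambda=X^{-1}-\sum_i m_iu_iu_i^*/\langle Xu_i,u_i\rangle$ satisfies $\Lambda\succeq0$ and $\Lambda(I-X)=0$. Put $T=X^{1/2}$, extended by zero on $F$, and let $B$ be the left side of (3). On $F^\perp$ we have $I-B=T\Lambda T\succeq0$, which proves (3).

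The same identity shows that $B$ acts as the identity on the range of $I-X$. Hence $\operatorname{rank}(I-X)\le\operatorname{tr}B=m(N)$. At most $\dim F+m(N)\le M$ eigenvalues of $T$ differ from one. ∎

For a line $e=\{i,j\}$ with both ends in $N$ define

$$d_e=\arccos\operatorname{Re}\langle e^{\mathbf ia_{ij}}v_j,v_i\rangle,\qquad s_e=\sqrt{1-|\langle v_j,v_i\rangle|^2},\qquad h_e=s_e^2/d_e,$$

with $h_e=0$ if $d_e=0$. Since $s_e\le\sin d_e$, we have $0\le h_e\le d_e$. Also $h_e=0$ exactly when $v_i$ and $v_j$ are parallel over $\mathbb C$.

**Lemma 3.3:** Let $C$ be a loop in $N$ with flux $\varphi=a(C)$ and length $L=d(C)$.

(a) If $0\le\varphi\le\pi$, then $(L-\varphi)(L+2\pi-\varphi)\ge(\pi-\varphi)h(C)$. In particular $L\ge\varphi$.

(b) $\frac\pi2m(C)\le\max\{L,\pi\}$.

*Proof:* Number the buses of $C$ in order. Join the points $v_1,\ e^{\mathbf ia_{12}}v_2,\ e^{\mathbf i(a_{12}+a_{23})}v_3,\dots,e^{\mathbf i\varphi}v_1$ by shortest great-circle arcs. This gives a unit-speed curve $\Gamma$ on $[0,L]$ with $\Gamma(L)=e^{\mathbf i\varphi}\Gamma(0)$.

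(a) If $L=0$, then $\varphi=0$ and there is nothing to prove. Otherwise, the arc of line $e$ has the form $x\cos t+y\sin t$, where $x,y$ are unit vectors with $\langle y,x\rangle=\mathbf i\nu_e$ and $\nu_e\in[-1,1]$. On this arc $\langle\Gamma',\Gamma\rangle=\mathbf i\nu_e$, and $s_e^2=(1-\nu_e^2)\sin^2d_e$. Hence

$$h_e\le2(1-\nu_e)d_e.\tag{4}$$

Expand $\Gamma(t)=\sum_{k\in\mathbb Z}\Gamma_ke^{\mathbf i\omega_kt}$ with $\omega_k=(\varphi+2\pi k)/L$. Parseval's identity gives

$$\sum_k|\Gamma_k|^2=\sum_k\omega_k^2|\Gamma_k|^2=1,\qquad\sum_k\omega_k|\Gamma_k|^2=\frac1L\sum_{e\in C}\nu_ed_e.$$

For every integer $k$ we have $(\omega_k-\omega_0)(\omega_k-\omega_{-1})\ge0$. Summing with weights $L^2|\Gamma_k|^2$ yields

$$L^2+2(\pi-\varphi)\sum_{e\in C}\nu_ed_e-\varphi(2\pi-\varphi)\ge0.$$

This rearranges to $(L-\varphi)(L+2\pi-\varphi)\ge2(\pi-\varphi)\sum_e(1-\nu_e)d_e$. Now apply (4).

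(b) Let $L'=\max\{L,\pi\}$. Hold $\Gamma$ constant on $[L,L']$, and extend it by $\Gamma(t+L')=e^{\mathbf i\varphi}\Gamma(t)$. Each function $|\langle\Gamma(t),v_i\rangle|^2$ has period $L'$.

For $i\in C$, the curve meets a unit multiple of $v_i$ at some time $t_i$. Its speed is at most one, so the function is at least $\cos^2(t-t_i)$ for $|t-t_i|\le\pi/2$. Its integral over a period is therefore at least $\pi/2$. By (3), $\sum_{i\in C}m_i|\langle\Gamma(t),v_i\rangle|^2\le1$ for all $t$. Integrating over a period proves the claim. ∎

**Lemma 3.4:** Let $\ell_e\ge0$ be given on the lines of a subgraph, with $\ell(C)\ge a(C)$ for each of its loops. Then there are real $\vartheta_i$ with $|\vartheta_i-\vartheta_j-a_{ij}|\le\ell_{ij}$ on each of its lines.

*Proof:* The conditions read $\vartheta_j-\vartheta_i\le\ell_{ij}-a_{ij}$ for all ordered adjacent pairs. No directed cycle, including those of length two, has negative weight for the arc weights $\ell_{ij}-a_{ij}$. Shortest-path distances therefore solve the system. ∎

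From now on suppose that the $u_i$ span $\mathbb C^\rho$ and satisfy

$$\sum_jA_{ij}u_j=0,\qquad i\in[n].\tag{5}$$

Put $x_i=|Tu_i|$, and let $K$ be a connected component of the subgraph induced on $N$. Every neighbor $j$ of $K$ outside $K$ has $Tu_j=0$. Apply $T$ to (5), pair with $Tu_i$, and sum over $i\in K$. This gives

$$\sum_{i\in K}A_{ii}x_i^2=2\sum_{\{i,j\}\subseteq K}w_{ij}x_ix_j\cos d_{ij}.\tag{6}$$

**Lemma 3.5:** Let $k\notin K$ be adjacent to $K$. If the principal submatrix of $A$ on $K\cup\{k\}$ is positive semidefinite, then $K\cup\{k\}$ contains a critical loop.

*Proof:* Suppose not. Choose $\eta\in(0,\pi/2)$ so that every loop in $K\cup\{k\}$ has flux at most $\pi-2\eta$. Put $\ell_e=d_e$ inside $K$, and $\ell_e=\pi/2-\eta$ on the lines from $k$ to $K$.

Loops inside $K$ satisfy $\ell(C)\ge a(C)$, by Lemma 3.3(a) if the flux is nonnegative and trivially otherwise. Loops through $k$ satisfy it because they use two lines at $k$.

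Take $\vartheta$ from Lemma 3.4. Set $z_i=x_ie^{\mathbf i\vartheta_i}$ on $K$, $z_k=\epsilon e^{\mathbf i\vartheta_k}$, and $z_i=0$ elsewhere. By (6),

$$q(z)\le A_{kk}\epsilon^2-2\epsilon\sin\eta\sum_{j\in K,\ j\sim k}w_{kj}x_j.$$

This is negative for small $\epsilon>0$, a contradiction. ∎

*Proof of Theorem 3.1:* For (a), let $W$ be the projection onto $\ker A$, and let $\beta$ be the bus cover obtained by halving an optimal line cover. For (b), let $\beta$ be an optimal bus cover.

We may assume $\rho=\operatorname{rank}W\ge2$. Write $W_{ij}=\langle u_i,u_j\rangle$ with the $u_i$ spanning $\mathbb C^\rho$. Then (5) holds. Apply Lemma 3.2 with $m=\frac2\pi(1+\epsilon)\beta$, where $\epsilon>0$ is so small that $\lfloor M\rfloor=\lfloor2\beta([n])/\pi\rfloor$.

We claim that $h_e=0$ on every line inside $N$. Consider a loop $C$ in $N$.

- If $C$ is critical, Lemma 3.3(b) gives $\max\{d(C),\pi\}>a(C)\ge\pi$. Hence $d(C)>a(C)$.
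- If $0\le a(C)<\pi$, Lemma 3.3(a) gives $d(C)\ge a(C)$, with strict inequality when $h(C)>0$.
- If $a(C)<0$, then $d(C)>a(C)$ trivially.

So for small $\delta>0$, the lengths $\ell=d-\delta h$ satisfy the hypothesis of Lemma 3.4. Put $z_i=x_ie^{\mathbf i\vartheta_i}$ on $N$ and $z_i=0$ elsewhere. By (6),

$$0\le q(z)\le2\sum_{\{i,j\}\subseteq N}w_{ij}x_ix_j(\cos d_{ij}-\cos\ell_{ij}).$$

Every term on the right is nonpositive, and it is negative if $h_{ij}>0$. This proves the claim.

Thus, on each component $K$ of $N$, the vectors $u_i$ span a single line modulo $F$. By the choice of $F$,

$$m(K)<1.\tag{7}$$

If $N=\emptyset$, then $\rho=\dim F\le M$, and both parts follow. If $N=[n]$, then $\dim F\le m(F)=0$, and connectedness gives $\rho=1$, which we excluded.

In the remaining case some component $K$ has a neighbor $k\notin N$. Lemma 3.5 gives a critical loop $C\subseteq K\cup\{k\}$.

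In part (a) this is impossible. Every line of $C$ has an end in $K$, and these lines have total cover weight at least $\pi$. So $m(K)\ge1$, contrary to (7).

In part (b) we have $m_k+m(K)\ge m(C)\ge2$. Comparing $F$ with the span of $u_k$ gives $m(F)-\dim F\ge m_k-1$. Therefore

$$M\ge m(F)+m(K)\ge\dim F+1.$$

For each component $K'$ of $N$, choose a unit vector $e_{K'}\perp F$ such that $u_i=u_i^F+\psi_ie_{K'}$ on $K'$, with $u_i^F\in F$. Outside $N$ put $u_i^F=u_i$ and $\psi_i=0$. No line joins two different components. Hence the vectors $(u_i^F,\psi_i)\in F\oplus\mathbb C$ have the original norms and the original inner products on all lines. Their Gram matrix is the required $W'$. ∎

**Remark 1: A computable bound.** The number $\tau_B(a)$ is at most the largest total flux of a family of bus-disjoint loops. That maximum is an assignment problem, with weight $a_{ij}$ on adjacent pairs and weight zero on the diagonal. An optimal dual solution has $p_i+p'_j\ge a_{ij}$ and $p_i+p'_i\ge0$. So $\beta_i=p_i+p'_i$ is a bus cover with the same value.

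### B. Case 1: $\mathcal G(A)$ is connected

Here lower limits on the powers are allowed at every bus.

**Theorem 3.6:** Suppose RP is feasible and DP has an optimal solution whose dual matrix $A$ has a connected graph. Then every optimal solution of RP has rank at most $\max\{1,2\tau_L(a)/\pi\}$. If $\mathcal G(A)=\mathcal G$, some optimal solution has rank at most $\max\{1,2\tau_B(a)/\pi\}$.

*Proof:* Complementary slackness gives $AW=0$ for every optimal $W$. The cost and the limits depend only on the diagonal and line entries of $W$. Apply Theorem 3.1. ∎

On a tree there are no loops, and this is [3, Theorem 3.3]. In general it says that high rank requires price differences across lines. For example, if $\mu=0$ and $\lambda>0$, then (2) gives $|a_{ij}|\le\frac{b_{ij}}{2g_{ij}}|\log(\lambda_i/\lambda_j)|$. Every optimal $W$ then satisfies

$$\operatorname{rank}W\le\max\Big\{1,\ \frac1\pi\sum_{\{i,j\}}\frac{b_{ij}}{g_{ij}}\Big|\log\frac{\lambda_i}{\lambda_j}\Big|\Big\}.$$

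For loss minimization, a single operating point with spare capacity controls the prices.

**Corollary 3.7:** Let $c_k=1$ and $c'_k=0$, allow over-satisfaction at all buses, and let $t=\max b_{ij}/g_{ij}$. Suppose a voltage vector meets the voltage limits and has $P_k\le\overline P_k-ts$ and $Q_k\le\overline Q_k-s$ at every bus, where $s>0$. Let $f^\circ$ be its cost and $f_*$ the value of RP. Then RP has an optimal solution of rank at most

$$\max\Big\{1,\ \frac{2(f^\circ-f_*)}{\pi s}\Big\}.$$

*Proof:* Mix the matrix $VV^*$ of the given point with a small amount of its diagonal part. The result is positive definite and feasible, so DP attains its optimum. Its prices satisfy $\lambda_k\ge1$ and $\mu_k\ge0$.

Put $\beta_k=t(\lambda_k-1)+\mu_k$. The real part of (2) is at least $2g_{ij}$. So $\mathcal G(A)=\mathcal G$, and the principal phases satisfy $|a_{ij}|\le(\beta_i+\beta_j)/2$. Thus $\beta$ is a bus cover. Evaluating the Lagrangian at the given point yields $f_*\le f^\circ-s\sum_k\beta_k$. Apply Theorem 3.6. ∎

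### C. Case 2: Load can be over-satisfied

We now bound the rank without knowing the prices. The following statement applies to general complex QCQPs.

**Theorem 3.8:** On a connected graph, let real numbers $\alpha_{ij}$ be given for all ordered adjacent pairs, with $0\le\alpha_{ij}+\alpha_{ji}\le\pi$. Let $r\ge1$ be an integer. Suppose there are bus weights $\beta\ge0$ such that

$$\sum_k\beta_k\le\frac{(r+1)\pi}2,\qquad\beta(C)\ge\alpha(C)\ \text{ for every loop with }\alpha(C)>\pi.\tag{8}$$

Then for every $W\succeq0$ there is $W'\succeq0$ of rank at most $r$, with the same diagonal, such that on every line

$$\operatorname{Re}(e^{-\mathbf i\phi}W'_{ij})\ge\operatorname{Re}(e^{-\mathbf i\phi}W_{ij})\quad\text{for all }\phi\in[-\alpha_{ji},\alpha_{ij}].\tag{9}$$

*Proof:* We may assume there is at least one line. As in [3], we perturb the problem so that the dual graph is connected, and then take a limit.

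Fix $\delta\in(0,1)$. For each line form the three functions $f(X)=\operatorname{Re}(e^{-\mathbf i(1-\delta)\phi}X_{ij})$, where $\phi$ is an endpoint or the midpoint of the interval in (9). Let $\mathcal F$ be the list of all these functions. Let $X$ minimize

$$\sum_{f\in\mathcal F}\exp\big((f(W)-f(X))/\delta\big)$$

over all $X\succeq0$ with the same diagonal as $W+\delta I$. Comparison with $W+\delta I$ shows that

$$f(X)\ge f(W)-\delta\log|\mathcal F|,\qquad f\in\mathcal F.\tag{10}$$

By first-order optimality, $X$ maximizes a combination of the $f$ with strictly positive coefficients over the same set. That set contains a positive definite matrix. Duality therefore gives $A\succeq0$, supported on the graph, with $AX=0$. On each line, $-A_{ij}$ is a positive combination of the three numbers $e^{\mathbf i(1-\delta)\phi}$.

These numbers lie on an arc shorter than $\pi$. Hence $A_{ij}\ne0$, and we can choose $-(1-\delta)\alpha_{ji}\le a_{ij}\le(1-\delta)\alpha_{ij}$. Every critical loop then has $\alpha(C)>\pi$, so $(1-\delta)\beta$ is a bus cover. Theorem 3.1(b) replaces $X$ by a matrix of rank at most $r$ with the same diagonal that still satisfies (10).

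Let $W'$ be a limit point of these matrices as $\delta\to0$. It has rank at most $r$ and satisfies (9) at the three chosen angles. Consecutive chosen angles differ by at most $\pi/2$. So (9) follows on the whole interval by taking nonnegative combinations. ∎

For OPF define

$$\alpha_{ij}=\alpha_{ji}=\begin{cases}\theta_{ij}&\text{if neither $i$ nor $j$ has a finite reactive power limit,}\\ \max\{\theta_{ij},\ \pi/2-\theta_{ij}\}&\text{otherwise.}\end{cases}$$

A *block* is a maximal connected subgraph with no cut vertex of its own. Our main result for OPF is the following.

**Theorem 3.9:** Suppose RP is feasible and load can be over-satisfied at every bus outside a set $Z$. Let $r\ge1$, and suppose each block of $\mathcal G-Z$ has weights satisfying (8). Then RP has an optimal solution of rank at most $r+|Z|$.

In particular, suppose $Z=\emptyset$ and there are no reactive power limits. Then

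$$\sum_{\{i,j\}}\theta_{ij}\le\frac{(r+1)\pi}{2}\tag{11}$$

guarantees an optimal solution of rank at most $r$.

*Proof:* Take Gram vectors of an optimal solution. Split each into its projection onto the span of the vectors at $Z$ and an orthogonal remainder. The remainders vanish on $Z$.

Apply Theorem 3.8 to the remainders on each block of $\mathcal G-Z$. This gives vectors in $\mathbb C^r$ with unchanged norms. The blocks and cut vertices form a forest, so unitary maps can be applied block by block to make the vectors agree at the cut vertices. Use these vectors as the new remainders.

The new Gram matrix has rank at most $r+|Z|$. Its diagonal is unchanged, and so are its entries on lines meeting $Z$. On all other lines (9) holds.

By (1), the entry $W_{ij}$ enters $P_i,P_j,Q_i,Q_j$ as $-|y_{ij}|\operatorname{Re}(e^{-\mathbf i\phi}W_{ij})$, with

$$\phi=-\theta_{ij},\quad\theta_{ij},\quad\pi/2-\theta_{ij},\quad\theta_{ij}-\pi/2,$$

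respectively. So the injections at $Z$ are unchanged, no real injection increases, and no limited reactive injection increases. The new matrix is feasible and costs no more.

Under (11), the weights $\beta_k=\frac12\sum_{j\sim k}\theta_{kj}$ satisfy (8). ∎

For a tree with $Z=\emptyset$, take $\beta=0$ and $r=1$ to recover [3, Theorem 3.4]. Theorem 3.8 with $\alpha=0$ gives the resistive case [2], [4]. For an example between these, take a complete graph with over-satisfaction, no reactive limits and all $\theta_{ij}\le10/n$. The weights $\beta_k=10/n$ give rank at most $6$, while the treewidth and constraint-counting bounds grow with $n$.

**Remark 2: Line limits and storage.** Upper limits on series currents, line losses and real line flows involve only the phases $0$ and $\pm\theta_{ij}$, so Theorem 3.9 allows them. If storage couples the real power limits of several periods, fix an optimal charging schedule and apply the theorem in each period.

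### D. The constant is sharp

**Theorem 3.10:** Let $r\ge2$ and $\epsilon>0$.

(a) Some $A\succeq0$ has a connected graph, nullity $r$, and $\sigma(a)<r\pi/2+\epsilon$.

(b) Some feasible OPF instance with unit voltage magnitudes, positive costs $c_k$ and no power limits has $\sum\theta_{ij}<r\pi/2+\epsilon$, while every optimal solution of RP has rank at least $r$.

So the right side of (11) cannot be increased for any rank.

*Proof:* (a) Let $B=(\mathbf it-r/2)I+\mathbf 1\mathbf 1^T$ have order $r$, with $t>0$. Then $BB^*=\kappa^2I$, where $\kappa=(t^2+r^2/4)^{1/2}$. Hence

$$A=\begin{pmatrix}\kappa I&-B\\-B^*&\kappa I\end{pmatrix}$$

is positive semidefinite with nullity $r$, and its graph is complete bipartite. Exactly $r$ lines have nonzero phase, and each such phase tends to $\pi/2$ as $t\to\infty$.

(b) We use no shunts and take $c'=0$. At unit magnitudes, line $\{i,j\}$ contributes a constant minus $2w_{ij}\operatorname{Re}(e^{-\mathbf ia_{ij}}W_{ij})$ to the cost. By (2),

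$$\tan a_{ij}=\frac{c_j-c_i}{c_i+c_j}\tan\theta_{ij}.$$

The weight $w_{ij}>0$ can be set freely by scaling $|y_{ij}|$.

For each $i\in[r]$ create a path $i,i',i''$ with costs $1,D,D^2$. Give both of its lines weight $R$ and a common impedance angle slightly above $\pi/4$, so that these $2r$ angles total less than $r\pi/2+\epsilon/2$. Fix $D$ so large that the two phases along each path sum to some $\omega\in(\pi/2,\pi)$.

For each $i<j$, join the pairs $(i,j)$, $(i,j'')$ and $(i'',j)$ by paths of two lines, each through a new bus of cost one. Both lines of the first path have weight $2|\cos\omega|$, and the other four lines have weight one. All these lines have impedance angle $1/R$.

Let $R\to\infty$. Any limit point of optimal solutions minimizes the terms of weight $R$, and subject to this it minimizes the remaining terms with zero phase. The first requirement says that its Gram vectors satisfy $u_i=e^{\mathbf i\omega}u_{i''}$.

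A middle bus with neighbors $k,l$ and line weight $w$ contributes at best $-2w|u_k+u_l|$. With $\zeta=W_{ij}$, the pair $i<j$ therefore contributes $-2\sqrt2$ times

$$2|\cos\omega|\sqrt{1+\operatorname{Re}\zeta}+\sqrt{1+\operatorname{Re}(e^{\mathbf i\omega}\zeta)}+\sqrt{1+\operatorname{Re}(e^{-\mathbf i\omega}\zeta)}.$$

Apply $\sqrt{1+s}\le1+s/2$ to each term. The linear parts cancel because $\cos\omega<0$, so the unique maximizer is $\zeta=0$. Orthonormal $u_1,\dots,u_r$ achieve this for all pairs at once.

Thus every limit point contains the $r\times r$ identity as a principal submatrix. By compactness, all optimal solutions have rank at least $r$ once $R$ is large. The total impedance angle is then below $r\pi/2+\epsilon$. ∎

### E. Extension: local search

Consider minimizing $\operatorname{tr}(HW)$ over $W\succeq0$ subject only to the voltage limits, where $H$ is Hermitian. This is RP with the power limits replaced by fixed prices. The Burer–Monteiro method [21] substitutes $W_{ij}=\langle u_i,u_j\rangle$ with $u_i\in\mathbb C^p$ and searches locally.

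Known guarantees take $p$ of order $\sqrt n$ for generic costs [22], or compare the perturbation of a rank-one instance with the algebraic connectivity of the graph [23]. The next guarantee depends only on the phases. Averaging over tangent directions, as we do in its proof, is a device used in [23], [24].

**Theorem 3.11:** Let $\mathcal G(H)$ be connected, and let $\sigma$ be the total phase of $H$. Suppose that for some $\eta\in(0,1/2]$,

$$p\ge\frac{2\sigma}{(1-\eta)\pi}+\frac8\eta+1.$$

Then every local minimizer of the factorized problem gives an optimal solution of the semidefinite problem.

In particular $p\ge4\sigma/\pi+17$ suffices, and so does $p=2\sigma/\pi+O(\sqrt\sigma+1)$. By Theorem 3.10(b), the coefficient $2/\pi$ is optimal.

*Proof:* At a local minimizer there are voltage multipliers $\gamma$, with the usual signs and complementary slackness, such that $A=H+\operatorname{diag}\gamma$ satisfies (5). Second-order variations with the norms held fixed give

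$$q(\xi)\ge0\quad\text{whenever }\xi_i\in\mathbb C^p\text{ and }\xi_i\perp u_i\text{ for all }i.\tag{12}$$

Suppose the $u_i$ on some set of buses do not span $\mathbb C^p$. Taking the $\xi_i$ on that set to be multiples of a common orthogonal vector, and zero elsewhere, shows that the corresponding principal submatrix of $A$ is positive semidefinite. For the set $[n]$ this gives $A\succeq0$, which certifies optimality. So we assume that the $u_i$ span $\mathbb C^p$ and derive a contradiction.

Apply Lemma 3.2 with $m_i=\sum_{j\sim i}|a_{ij}|/((1-\eta)\pi)$. Then $M=2\sigma/((1-\eta)\pi)$, and $T$ has at least $8/\eta+1$ unit eigenvalues. On lines inside $N$ put

$$\ell_e=d_e-\frac\eta3h_e\ \ge\ \Big(1-\frac\eta3\Big)d_e\ \ge\ \frac56d_e.$$

We check that $\ell(C)\ge\varphi$ for every loop in $N$ with flux $\varphi\ge0$ and length $L=d(C)$.

- If $\varphi>(1-\eta)\pi$, then $\frac\pi2m(C)\ge\varphi/(1-\eta)>\pi$. Lemma 3.3(b) gives $L\ge\varphi/(1-\eta)$, which suffices.
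- If $L\ge6\varphi/5$, the claim is immediate.
- Otherwise $\pi-\varphi\ge\eta\pi$ and $L+2\pi-\varphi<3\pi$. Lemma 3.3(a) gives $L-\varphi\ge\eta h(C)/3$, as required.

Let $\vartheta$ be given by Lemma 3.4.

For $i\in N$ define $U_i=T(I-v_iv_i^*)T\succeq0$. Every column of $U_i$ is orthogonal to $u_i$. Also $U_i$ fixes every vector that is fixed by $T$ and orthogonal to $v_i$. In the Frobenius norm, therefore,

$$\|U_i\|^2\ge8/\eta,\qquad\|U_i-U_j\|^2\le\|v_iv_i^*-v_jv_j^*\|^2=2s_{ij}^2.$$

The normalized inner product $\kappa_{ij}=\operatorname{tr}(U_iU_j)/(\|U_i\|\|U_j\|)$ is real and lies in $[0,1]$. Since $\|U_i-U_j\|^2\ge2(1-\kappa_{ij})\|U_i\|\|U_j\|$, we get

$$1-\kappa_{ij}\le\eta s_{ij}^2/8.\tag{13}$$

Apply (12) to each column of the matrices $x_ie^{\mathbf i\vartheta_i}U_i/\|U_i\|$, taken as zero outside $N$. Summing over the columns and using (6) gives

$$0\le\sum_{\{i,j\}\subseteq N}w_{ij}x_ix_j(\cos d_{ij}-\kappa_{ij}\cos\ell_{ij}).\tag{14}$$

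A term with $s_e=0$ vanishes. We show that a term with $s_e>0$ is negative. If $\ell_e\ge\pi/2$, then $\kappa_e\cos\ell_e\ge\cos\ell_e>\cos d_e$. If $\ell_e<\pi/2$, then $d_e<3\pi/5$, and $\sin t\ge t/2\ge5d_e/12$ on $[\ell_e,d_e]$. Hence

$$\cos\ell_e-\cos d_e\ge\frac{5\eta s_e^2}{36}>\frac{\eta s_e^2}{8},$$

and (13) makes the term negative. So (14) forces $s_e=0$ on all lines inside $N$. As before, (7) holds for each component of $N$.

Now $\dim F\le M<p-1$, so $N$ is nonempty. Let $K$ be a component of $N$. Its vectors together with $F$ span a space of dimension $\dim F+1<p$. Hence $K\ne[n]$, and $K$ has a neighbor $k$ with $u_k\in F$.

By the observation after (12), the submatrix of $A$ on $K\cup\{k\}$ is positive semidefinite. Lemma 3.5 gives a critical loop there. Each of its lines has an end in $K$, so $m(K)\ge1$. This contradicts (7). ∎

## IV. Conclusion

We have bounded the rank of the semidefinite relaxation of OPF by the flux of its dual matrix. A rank $r\ge2$ requires a covering weight of at least $r\pi/2$, and this threshold is sharp. The bound applies to the nodal prices whenever the optimal dual graph is connected, and to the impedance angles under load over-satisfaction. Trees and resistive networks are two cases with no flux. With only voltage limits, the total phase also bounds the dimension that local search needs.

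These results do not bound the duality gap when the rank exceeds one. The angle bound is also conservative when many buses have reactive limits, since every line at such a bus then has $\alpha_{ij}\ge\pi/4$; the price bound is the more informative one there. It remains open whether the covering weight in Theorem 3.8 can be replaced by the largest flux of a single loop.

## References

[1] X. Bai, H. Wei, K. Fujisawa, and Y. Wang, "Semidefinite programming for optimal power flow problems," *Int. J. Electr. Power Energy Syst.*, vol. 30, 2008.

[2] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Trans. Power Syst.*, vol. 27, 2012.

[3] S. Bose, D. F. Gayme, S. Low, and K. M. Chandy, "Optimal power flow over tree networks," in *Proc. Allerton Conf.*, 2011.

[4] S. Kim and M. Kojima, "Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations," *Comput. Optim. Appl.*, vol. 26, 2003.

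[5] S. Bose, D. F. Gayme, K. M. Chandy, and S. H. Low, "Quadratically constrained quadratic programs on acyclic graphs with application to power flow," arXiv:1203.5599.

[6] S. Sojoudi and J. Lavaei, "Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure," *SIAM J. Optim.*, vol. 24, 2014.

[7] G. Azuma, M. Fukuda, S. Kim, and M. Yamashita, "Exact SDP relaxations of quadratically constrained quadratic programs with forest structures," arXiv:2009.02638.

[8] M. Kojima, S. Kim, and N. Arima, "Local-to-global exactness of SDP relaxations for sparse QCQPs," arXiv:2606.21823, 2026.

[9] R. Madani, S. Sojoudi, and J. Lavaei, "Convex relaxation for optimal power flow problem: Mesh networks," *IEEE Trans. Power Syst.*, vol. 30, 2015.

[10] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

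[11] A. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, vol. 13, 1995.

[12] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, vol. 23, 1998.

[13] M. Laurent and A. Varvitsiotis, "A new graph parameter related to bounded rank positive semidefinite matrix completions," *Math. Program.*, vol. 145, 2014.

[14] Y. Colin de Verdière, "Multiplicities of eigenvalues and tree-width of graphs," *J. Combin. Theory Ser. B*, vol. 74, 1998.

[15] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[16] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[17] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification," *IEEE Trans. Power Syst.*, vol. 28, 2013.

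[18] C. Lange, S. Liu, N. Peyerimhoff, and O. Post, "Frustration index and Cheeger inequalities for discrete and continuous magnetic Laplacians," *Calc. Var.*, vol. 54, 2015.

[19] Y. Aharonov and A. Casher, "Ground state of a spin-1/2 charged particle in a two-dimensional magnetic field," *Phys. Rev. A*, vol. 19, 1979.

[20] B. Helffer, M. Hoffmann-Ostenhof, T. Hoffmann-Ostenhof, and M. P. Owen, "Nodal sets for groundstates of Schrödinger operators with zero magnetic field in non simply connected domains," *Comm. Math. Phys.*, vol. 202, 1999.

[21] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, vol. 95, 2003.

[22] N. Boumal, V. Voroninski, and A. S. Bandeira, "Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs," *Comm. Pure Appl. Math.*, vol. 73, 2020.

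[23] A. D. McRae and N. Boumal, "Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs," *SIAM J. Optim.*, vol. 34, 2024.

[24] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," in *Proc. COLT*, 2017.
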